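# EM Freezes the Router: Learning Top-1 Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Expectation Maximization (EM) for softmax Mixtures of Experts when the data are routed by a hard top-1 rule, so that the optimal router lies at infinity. For every number $k\ge3$ of linear experts, we exhibit an open set of identifiable models on which population EM fails from Lebesgue-almost every initialization, however close to the truth. The experts can be arbitrarily well separated. EM sharpens the router geometrically, and the partition stops moving before it is correct. With two experts, or with large discontinuities between all experts, the same mechanism gives local geometric convergence, whereas gradient descent with bounded steps cannot beat the rate $t^{-1/3}$. Finally, we remove the failure by rescaling the router after each M-step. From a dimension-free neighborhood of the truth, and evaluating only two experts per sample, the modified algorithm reaches misrouting probability $O(d\log^2 n/n)$ in $O(\log n)$ iterations. This is minimax optimal up to logarithms.

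## 1 Introduction

A Mixture of Experts (MoE) [JJNH91, JJ94] consists of several predictors and a router that decides which one handles each input. Sparse MoE uses a hard routing rule [SMM+17, FZS22], but the router is trained through a softmax. A softmax represents a hard rule only in the limit of infinite weights.

Fruytier, Mokhtari and Sanghavi [FMS24] identified EM for MoE as a form of mirror descent. They gave conditions for local convergence to a finite parameter, observed that EM outperforms gradient descent (GD), and proposed an extension to sparse MoE. This leaves two questions. Is EM provably faster than GD? And does it learn a sparse router?

One of their computations suggests an approach. For a two-expert router of norm $R$, the Hessian of the mirror map has order $R^{-3}$ in the radial direction and $R^{-1}$ in the others [FMS24, Appendix B]. Near a hard rule, the corresponding gradients have order $R^{-2}$ and $R^{-1}$. One therefore expects an EM step to multiply $R$ by a constant while turning the router through an angle $O(1/R)$. These angles are summable, so EM may either converge very quickly or stop short. We prove that both happen.

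**Main Contributions:**

1. In Theorem 4.1, we show that for $k\ge3$ the basin of attraction of the truth can have measure zero, on an open set of models and with infinite data. Proposition 4.2 shows that local convergence fails more widely. Among three experts, two similar ones suffice.
2. In Theorem 4.3, we prove local geometric convergence for two experts at any signal strength, provided the regression function is discontinuous. The same holds for any $k$ if all discontinuities are large. GD is exponentially slower.
3. In Theorem 5.1, we show that controlling the router norm restores local convergence for every $k$ and any nonzero discontinuities. It gives a nearly optimal finite-sample rate, even with a top-2 E-step.

### 1.1 Related Work

The classical convergence theory of EM [DLR77, Wu83] assumes compact level sets, which top-1 data do not give. Balakrishnan, Wainwright and Yu [BWY17] established basins of attraction around finite parameters, and Kwon et al. [KQC+19] proved global convergence for two symmetric regressions. Jin et al. [JZB+16] showed that Gaussian mixtures have bad local maxima that trap random starts. In their examples the truth still has an open basin, and in ours it has none. The mirror descent view used in [FMS24] builds on Kunstner, Kumar and Schmidt [KKS21].

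For MoE, Jordan and Xu [JX95] obtained local rates under a Hessian condition. Makkuva et al. [MVKO19] learn the experts by moments and then a bounded router by EM. Candocia, Varma and Davenport [CVD26] prove global convergence of over-parameterized gradient EM when the inputs form well-separated clusters. Little data then lies near the routing boundaries, whereas here the boundaries govern the dynamics. Rastegar [Ras26] studies the soft-to-hard limit of the squared risk through a layer around these boundaries. We use a similar localization to analyze the EM map.

With two experts our model is change-plane regression, for which smoothed least squares [SL07] and mixed-integer estimators [LLSS21] are available. Local guarantees for piecewise linear regression with more pieces [GPGR19, KL26] concern continuous functions. Our modified algorithm combines known ingredients: sparse E-steps [NH98] and annealing [RMRG97, UN98]. Its analysis is related to subgradient methods with geometrically decaying steps [Gof77] and to margin-based learning of halfspaces [BBZ07].

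## 2 Mixture of Experts

**Data Generation Model:** Routers belong to $\mathcal W=\{W=(w_1,\dots,w_k)\in\mathbb R^{d\times k}:\sum_jw_j=0\}$, with the Frobenius norm. We write $w_{ij}=w_i-w_j$, and likewise for other matrices. The data follow
$$x\sim N(0,I_d),\qquad z=\arg\max_j u_j\cdot x,\qquad y=\beta_z^*\cdot x+\xi,$$
where $\xi\sim N(0,1)$ is independent of $x$, and $z$ is unobserved. The experts $B^*=(\beta_1^*,\dots,\beta_k^*)$ are distinct.

Call $U\in\mathcal W$ *$\gamma$-regular* if $\|U\|=1$ and $\|Ua\|\ge\gamma\|a\|$ whenever $\sum_ja_j=0$. For $d\ge k-1$, almost every unit router is regular for some $\gamma>0$. For $L\ge1$, the class $\mathcal P(k,\gamma,L)$ consists of the models with $U$ $\gamma$-regular and $\max_j\|\beta_j^*\|\le L$.

Any two cells of the partition meet along a facet. The *jump* across this facet is
$$J_{ij}=\operatorname{dist}(\beta^*_{ij},\mathbb Ru_{ij}).$$
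It is the standard deviation of the discontinuity $\beta_{ij}^*\cdot x$ on the hyperplane $u_{ij}\cdot x=0$.

**Maximum Likelihood Loss:** For $\theta=(W,B)$, let $g=g_W(x)=\operatorname{softmax}(W^\top x)$. We fit the model $p_\theta(\cdot|x)=\sum_jg_jN(\beta_j\cdot x,1)$. Its excess negative log-likelihood is
$$\mathcal L(\theta)=\mathbb E\,\mathrm{KL}\big[N(\beta_z^*\cdot x,1)\,\|\,p_\theta(\cdot|x)\big].$$
The infimum is zero, approached along $(RU,B^*)$ as $R\to\infty$. The fitted hard rule is $\hat z=\arg\max_jw_j\cdot x$. We measure distance to the truth by
$$R=\|W\|,\quad \bar W=W/R,\quad \delta=\|\bar W-U\|,\quad \varepsilon=\delta+1/R,\quad \zeta=\varepsilon+\max_j\|\beta_j-\beta_j^*\|.$$
Unless stated otherwise, constants are positive and depend only on $k,\gamma,L$. They never depend on $d$ or $n$.

## 3 EM for Mixtures of Experts

The E-step computes the posterior
$$r_j(x,y)\propto\exp\{w_j\cdot x-(y-\beta_j\cdot x)^2/2\}.$$
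The M-step is
$$W^+=\arg\min_{W'\in\mathcal W}-\mathbb E\langle r,\log g_{W'}\rangle,\qquad \beta_j^+=\arg\min_\beta\mathbb E[r_j(y-\beta\cdot x)^2].\tag{1}$$
Since $r_j>0$, these objectives are strictly convex and coercive. Population EM is therefore defined from every initialization, and it never increases $\mathcal L$.

With $A(W)=\mathbb E\log\sum_je^{w_j\cdot x}$, the router update reads
$$\mathbb E[xg_{W^+}^\top]=\mathbb E[xr^\top],\qquad\text{or equivalently}\qquad\nabla A(W^+)=\nabla A(W)-\nabla_W\mathcal L(\theta).\tag{2}$$
This is a mirror step of unit size, as in [FMS24].

### 3.1 Cooled EM for Sparse MoE

Given $n$ independent samples, $K\in\{2,\dots,k\}$ and $\alpha>0$, *cooled top-$K$ EM* repeats the following steps on the same data.

1. For each sample, restrict $r$ to the $K$ experts with the largest $w_j\cdot x$, and renormalize.
2. Solve (1) with the sample mean $P_n$ in place of $\mathbb E$, obtaining $\widehat W$ and $B_{t+1}$.
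3. Set $W_{t+1}=(1+\alpha)\|W_t\|\,\widehat W/\|\widehat W\|$.

The value $K=1$ is excluded because the posterior would not depend on $y$.

## 4 Main Result

EM fails when one expert meets its neighbors almost continuously and the other boundaries have large jumps.

**Theorem 4.1 (Freezing).** *There are constants $J_0=J_0(k,\gamma)\ge1$, $\eta_0$ and $\zeta_0$ with the following property. Let $k\ge3$ and $d\ge4k$, and take a model in $\mathcal P(k,\gamma,L)$ with*
$$J_{1j}\le\eta_0\quad(j\ge2),\qquad J_{ij}\ge J_0\quad(2\le i<j).\tag{3}$$
*For Lebesgue-almost every $\theta_0\in\mathcal W\times\mathbb R^{d\times k}$, population EM satisfies:*

1. $\inf_t\mathcal L(\theta_t)>0$.
2. *If $\zeta(\theta_0)\le\zeta_0$, then $1/R_t\to0$ and $\bar W_t\to\bar W_\infty$ geometrically. The limit has a column outside $\operatorname{span}(U,B^*)$ and misroutes a positive fraction of inputs.*

To see that (3) holds on an open set, take any $2\gamma$-regular $U$, and set $\beta_1^*=0$ and $\beta_j^*=Mj\,u_{j1}$. Then $J_{1j}=0$. By regularity, all other jumps and all distances $\|\beta_{ij}^*\|$ are at least $2\gamma M$. For $M\ge J_0/\gamma$ and $L=2Mk$, condition (3) therefore holds on a neighborhood of this model. Almost all models in that neighborhood have every jump positive.

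*Proof sketch.* Define the regret of a routing rule $q$ as $\mathbb E[\max_ju_j\cdot x-\langle q,U^\top x\rangle]$. By (2), the new router has exactly the regret of the posterior. It also has at least the entropy of the averaged posterior $\mathbb E[r|x]$.

The E-step lowers the regret on facets with large jumps. It raises the entropy whenever one of these facets is misplaced by much more than $1/R$. Together these facts force $R_t$ to grow geometrically, so $\bar W_t$ converges at a fixed geometric rate.

On the facets of expert 1, the posterior is nearly the prior. Stein's identity shows that a generic error in those facets decays more slowly than that fixed rate. Hence the limit is wrong. The full proof is in Appendix B. ∎

A weaker form of failure needs much less structure.

**Proposition 4.2.** *Let $k\ge3$ and take a model in $\mathcal P(k,\gamma,L)$. Let $\mathcal S$ be the graph on $[k]$ whose edges are the pairs with $J_{ij}\ge1/L$. Suppose that $\mathcal S$ has an edge, that all other jumps are at most $\eta_0$, and that $\mathcal S$ is disconnected or has a cut vertex. Then there are nonempty open sets of initializations, with $\zeta$ arbitrarily small, from which $\inf_t\mathcal L(\theta_t)>0$.*

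For $k=3$, one small jump is enough. This occurs, for example, when two experts are similar.

### 4.1 Convergence Guarantees

**Theorem 4.3 (EM versus GD).** *Take a model in $\mathcal P(k,\gamma,L)$. Suppose that either $k=2$ and $J_{12}\ge1/L$, or all jumps are at least $J_0$.*

1. *If $\zeta(\theta_0)\le\zeta_0$ or $\mathcal L(\theta_0)\le c$, then population EM satisfies, after relabeling the experts,*
$$\zeta(\theta_t)+\mathcal L(\theta_t)\le Ce^{-c(t-t_0)}\qquad\text{for }t>t_0=\lceil C\log R_0\rceil.$$
2. *Suppose $W_{t+1}=W_t-s_t\nabla_W\mathcal L(\theta_t)$ with bounded step sizes $s_t$, and the experts are updated arbitrarily. If $\mathcal L(\theta_t)\to0$, then $\liminf_t t^{1/3}\mathcal L(\theta_t)>0$.*

### 4.2 Discussion of Main Result

First, separation between experts does not guarantee convergence, since $M$ above is arbitrarily large. The relevant signal is the jump on each facet. All facets share one softmax scale, so the informative facets harden the others prematurely.

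Second, the failure affects finite softmax teachers, the setting of [FMS24]. Fix a model and an initialization for which Theorem 4.1(1) holds, and replace the true router by $\operatorname{softmax}(\Lambda U^\top x)$. For each fixed $t$, the iterate and its loss tend to their top-1 counterparts as $\Lambda\to\infty$, by dominated convergence. The number of iterations needed to reach a certain *fixed* accuracy therefore tends to infinity with $\Lambda$.

Third, Theorem 4.3 attributes the speed of EM to the scale of its router steps, which it finds without tuning. The lower bound does not cover GD with unbounded step sizes.

## 5 Finite-Sample Guarantees for Cooled EM

Let $n\ge3$ and $\nu=d\log^2n/n$. Let $\hat\beta_j$ be the least-squares estimator that knows the labels $z$.

**Theorem 5.1.** *Take a model in $\mathcal P(k,\gamma,L)$ with all jumps at least $1/L$, and let $2\le K\le k$. There are constants $\alpha_0,\zeta_0,c,C$ such that the following holds with probability at least $1-1/n$. For all $0<\alpha\le\alpha_0$ and all $\theta_0$ with $\zeta(\theta_0)\le\zeta_0$ and $\delta_0\le1/R_0$, cooled top-$K$ EM is well defined and satisfies*
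$$\mathbb P_x(\hat z_t\ne z)+\max_j\|\beta_{j,t}-\hat\beta_j\|\le\frac{C}{(1+\alpha)^tR_0}$$
*for every $t\ge1$ with $(1+\alpha)^tR_0\le c/\nu$.*

*Conversely, suppose $d\ge4k$ and the class contains a $2\gamma$-regular model with all jumps at least $2/L$. Then every estimator has expected misrouting probability at least $c\min\{1,d/n\}$ on some model satisfying the hypothesis.*

After $O(\alpha^{-1}\log n)$ iterations both errors are $O(\nu)$. In particular, the experts match the label-aware estimator up to a term of smaller order than its $\sqrt{d/n}$ error. After enlarging $L$, the theorem applies to every model of Theorem 4.1 with positive jumps.

## 6 Conclusion

On top-1 data, EM chooses its own annealing schedule. This can make it exponentially faster than GD, but with three or more experts it can also prevent convergence from almost every start. A slow geometric schedule removes the obstruction and is nearly optimal statistically. Our positive results are local, and we have not tracked their dependence on $k$, $\gamma$ and $L$. The exact boundary between convergence and freezing remains open.

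---

# Appendix

## Notations

We write $\sigma$ for the logistic function and $h$ for Shannon entropy, with $h(p)=h(p,1-p)$ for a scalar $p$. The relation $\asymp$ means equality up to constant factors. "Small" means below a constant threshold, and $o(1)$ tends to zero with $\zeta$, uniformly in everything except $k,\gamma,L$. Statements that involve only routers do not depend on $L$ or on the experts.

Let $m_j=\max_iu_i\cdot x-u_j\cdot x$, and define $\hat m_j$ in the same way from $\bar W$. The regret of a probability vector $q(x,y)$ is $V(q)=\mathbb E\langle q,m\rangle$. For another unit router $U'$, we define $V_{U'}$ likewise and put $\varepsilon'=1/R+\|\bar W-U'\|$. We also set
$$\bar r=\mathbb E[r|x],\qquad\vartheta_{ij}=\operatorname{dist}(\bar w_{ij},\mathbb Ru_{ij}).$$

Each scalar integrand depends on $x$ through its projection onto a subspace $\mathcal E$ of dimension at most $6k$. This subspace contains the columns of $U,B^*,W,B$ and any auxiliary vectors in use. Put $G=1+|\xi|+\|P_{\mathcal E}x\|$.

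## A The E-step Near a Hard Router

In this appendix $r$ is the top-$K$ posterior for any $2\le K\le k$. We assume that $\zeta$ is small unless stated otherwise.

### A.1 Geometry and Localization

For a set $\mathcal S$ of pairs, let $\mathcal V_{\mathcal S}=\{W\in\mathcal W:w_{ij}\in\mathbb Ru_{ij}\text{ for all }ij\in\mathcal S\}$.

**Lemma A.1.** *We have $\sum_{ij\in\mathcal S}\vartheta_{ij}\asymp\operatorname{dist}(\bar W,\mathcal V_{\mathcal S})$. If $\mathcal S$ contains all pairs, then $\mathcal V_{\mathcal S}=\mathbb RU$, so $\sum_{i<j}\vartheta_{ij}\asymp\delta$.*

*Proof.* Both sides are seminorms of $\bar W$ with the same kernel. The equivalence is uniform because we may work in dimension $2k$, where a linear map of bounded condition number sends $U$ to a fixed simplex.

Suppose $w_{ij}=\lambda_{ij}u_{ij}$ for all pairs. The identity $w_{ij}+w_{jl}+w_{li}=0$ and the linear independence of $u_{ij},u_{jl}$ force all the $\lambda_{ij}$ to agree. ∎

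For $s>0$, let $\chi_s(a)=\exp\{-|a|/(sG^2)\}$. For any $\gamma/2$-regular $U'$, distinct $i,j,l$, and $p\ge0$,
$$\mathbb E[G^p\chi_s(u'_{ij}\cdot x)]\le C_ps,\qquad\mathbb E[G^p\chi_s(u'_{ij}\cdot x)\chi_{s'}(u'_{il}\cdot x)]\le C_pss'.\tag{4}$$
Indeed, on $\{N\le G<N+1\}$ the density of $(P_{\mathcal E}x,\xi)$ is at most $Ce^{-cN^2}$. Integrate using the displayed linear forms as coordinates, and sum over $N$. The Jacobian is bounded by regularity.

**Lemma A.2.** *For $q\in\{g,r\}$ and any $\gamma/2$-regular $U'$,*
$$q_j\le\min\{1,e^{-R\hat m_j+CG^2}\}\le C\chi_{1/R}(\hat m_j)\le C\chi_\varepsilon(m_j),\tag{5}$$
$$\mathbb E[G^p(1-q_{\hat z})]\le C_p/R,\qquad\mathbb E[G^p(1-q_z)]\le C_p\varepsilon,\qquad V_{U'}(q)\le C\varepsilon'^2.\tag{6}$$

*Proof.* The first inequality in (5) compares $q_j$ with $q_{\hat z}$ and uses $|y-\beta_j\cdot x|\le CG$. The second uses $\min(1,e^a)\le e^{a/G^2}$. The third uses $|m_j-\hat m_j|\le2\delta G$.

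The same argument applies with $U',\varepsilon'$ in place of $U,\varepsilon$. Now (6) follows from (4) and the bound $|a|\chi_s(a)\le2sG^2\chi_{2s}(a)$. ∎

**Facet coordinates.** Fix $i<j$ and write
$$x=x^\circ+a\,w_{ij}/\|w_{ij}\|^2,\qquad x^\circ\perp w_{ij}.$$
Thus $a=w_{ij}\cdot x$ is the fitted logit. Moreover,
$$u_{ij}\cdot x=\lambda(a-\tau)/R,\qquad\lambda=\frac{u_{ij}\cdot\bar w_{ij}}{\|\bar w_{ij}\|^2}\in[\tfrac12,2],\qquad\tau=-R\,u_{ij}\cdot x^\circ/\lambda.$$
The fitted boundary is at $a=0$ and the true one is at $a=\tau$. Put $\Delta=\beta_{ij}^*\cdot x^\circ$. Under the standard Gaussian on $w_{ij}^\perp$, the standard deviation of $\tau$ is $\asymp R\vartheta_{ij}$, and that of $\Delta$ is $J_{ij}+o(1)$.

Let $\mu_{ij}$ be this Gaussian measure, restricted to $\{w_{il}\cdot x^\circ\ge0\text{ for all }l\}$ and divided by $\sqrt{2\pi}\|\bar w_{ij}\|$. By regularity its mass satisfies $\omega_{ij}\asymp1$. Also $\omega_{ij}=\omega_{ij}^*+o(1)$, where $\omega^*_{ij}$ is the value at $\bar W=U$.

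Gaussian tail and anti-concentration bounds give a *core* of $\mu_{ij}$-measure at least $\omega_{ij}/2$ on which
$$\|P_{\mathcal E}x^\circ\|\le C,\quad\bar w_{il}\cdot x^\circ\ge c\ \ (l\ne i,j),\quad|\tau|\asymp R\vartheta_{ij},\quad|\Delta|\asymp\operatorname{sd}(\Delta).\tag{7}$$
The constants in (7) depend only on $k,\gamma$.

**Lemma A.3.** *For small $\varepsilon$,*
$$V(g)\asymp\varepsilon^2,\qquad V(e_{\hat z})\asymp\delta^2,\qquad\mathbb P(\hat z\ne z)\asymp\delta.$$
*Moreover, uniformly over all $W\in\mathcal W$, $\mathbb E\langle g_W,m\wedge1\rangle\to0$ implies $\varepsilon\to0$.*

*Proof.* The upper bounds follow from (6), letting $R\to\infty$ for the last two.

For the lower bounds, take $x^\circ$ in the core and $|a|\le1+|\tau|$. Then $\|x-x^\circ\|\le C\varepsilon$, so $i,j$ are the two leading indices for both routers. The density of $a$ there is at least $c/R$. The incorrect one of $i,j$ has regret at least $|a-\tau|/(2R)$. Its weight is at least $c$ when $|a|\le1$, and it equals $\hat z$ when $a$ lies between $0$ and $\tau$. Integration gives the respective lower bounds
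$$c(R^{-2}+\vartheta_{ij}^2),\qquad c\vartheta_{ij}^2,\qquad c\vartheta_{ij}.$$
Now apply Lemma A.1.

For the last claim, work in dimension $2k$ and take a sequence $(U_N,W_N)$ whose truncated regret tends to zero. Along a subsequence, $U_N\to U$. Also $\|W_N\|\to\infty$, since a finite softmax has positive regret. Along a further subsequence, $\bar W_N\to\bar W$ and $g_z\to1$ almost everywhere.

Hence $\bar w_{ij}\cdot x$ is nonnegative on cell $i$ and nonpositive on cell $j$. It vanishes on their common facet, so $\bar w_{ij}$ is a nonnegative multiple of $u_{ij}$. Lemma A.1 gives $\bar W=U$. ∎

We will also apply Lemma A.3 with any $\gamma/2$-regular router in place of $U$.

### A.2 Reduction to Facets

In facet coordinates, define
$$\ell=\operatorname{sign}(a-\tau)\Delta^2/2+\Delta\xi,\qquad\bar r^\circ=\mathbb E_\xi\sigma(a+\ell).$$

**Lemma A.4.** *For every fixed $T$, every unit router $U'$ and every $Y\in\mathcal W$:*

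1. $R\,\mathbb Eh(g)=\frac{\pi^2}3\sum_{i<j}\omega_{ij}+o(1)$, *and* $R\,\mathbb Eh(\bar r)\ge\sum_{i<j}\int\!\int_{-T}^Th(\bar r^\circ)\,da\,d\mu_{ij}-o(1)$.
2. $R\,\mathbb E[g_ig_j]=\omega_{ij}+o(1)$, *and* $R\,\mathbb E[r_ir_j]=\int\rho\,d\mu_{ij}+o(1)$, *where* $\rho=\int\mathbb E_\xi\sigma'(a+\ell)\,da$.
3. $R\,(V_{U'}(g)-V_{U'}(r))=\sum_{i<j}D_{ij}+o(1)\varepsilon'$, *where* $D_{ij}=\iint(u'_{ij}\cdot x)(\bar r^\circ-\sigma(a))\,da\,d\mu_{ij}$.
4. $R\,\mathbb E\langle g-e_{\hat z},Y^\top x\rangle=o(1)\|Y\|$.

*Proof.* Divide the integrand in (3) by $\varepsilon'$ and that in (4) by $\|Y\|$. Put $M=\log(1/\zeta)$. Define the box of the pair $ij$ by
$$|a|,\ |\xi|,\ \|P_{\mathcal E}x^\circ\|\le M,\qquad\bar w_{il}\cdot x^\circ\ge\sqrt\zeta\quad(l\ne i,j).$$

*Inside a box.* Here $\|x-x^\circ\|\le CM\zeta$. So $i,j$ lead the other indices by at least $\sqrt\zeta/2$ under both $\bar W$ and $U$, and the boxes are disjoint. By (5) and $R\ge1/\zeta$, each other expert has weight at most $\zeta$.

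The log-likelihood ratio of $i$ to $j$ is $\ell+O(M^2\zeta)$. Thus
$$g_i=\sigma(a)+O(\zeta),\qquad r_i=\sigma(a+\ell)+O(M^2\zeta).$$
The density of $a$ is $(1+O(M^2\zeta^2))/(\sqrt{2\pi}\|w_{ij}\|)$. Entropy is $\frac12$-Hölder, so replacing the integrands by their two-expert versions costs at most $CM^C\sqrt\zeta/R=o(1)/R$.

Averaging over $\xi$ also gives $\bar r_i=\bar r^\circ+o(1)$. Since $h\ge0$, this proves the inequality in (1).

*Outside the boxes.* Let $\hat m_{(2)}\le\hat m_{(3)}$ be the second and third smallest of the $\hat m_j$. By (5), each remaining integrand is at most $CG^2\chi_{2/R}(\hat m_{(2)})$ in absolute value. For (1) this uses $h(g)\le C\sqrt{1-g_{\hat z}}$. For (3) it uses
$$|\langle r-g,U'^\top x\rangle|\le\sum_{l\ne\hat z}(r_l+g_l)(\hat m_l+2\varepsilon'G).$$

A point outside all boxes falls into one of three cases, each contributing $o(1)/R$ by the slab estimates (4).

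- If $G^2>\sqrt M$, use a higher power of $G$.
- If $G^2\le\sqrt M$ and $R\hat m_{(2)}>M$, use $\chi_{2/R}\le e^{-\sqrt M/4}\chi_{4/R}$.
- If $\hat m_{(3)}\le2\sqrt\zeta$, use the estimate with two linear forms. This case is absent for $k=2$.

The two-expert integrands are bounded by $CG_\circ^2e^{-|a|/(2G_\circ^2)}$, where $G_\circ=G(x^\circ,\xi)$. So their integrals outside the boxes are also $o(1)$.

Finally, $\int h(\sigma(a))\,da=\pi^2/3$ and $\int\sigma'=1$. The function $\sigma(a)-\mathbf 1\{a>0\}$ is odd, so the facet integral in part 4 is $O(1/R)$. ∎

**Lemma A.5.** *Let $U'$ be a unit router.*

1. *Suppose $J_{ij}\ge1/L$. If $u'_{ij}=su_{ij}$ with $s\ge\frac12$, then $D_{ij}\ge c(1/R+\vartheta_{ij})$. If $R\vartheta_{ij}\le\Lambda$, then $0\le\int\rho\,d\mu_{ij}\le\omega_{ij}-c_\Lambda$.*
2. *Suppose $J_{ij}\le\eta\le1$. Then $|D_{ij}|\le C(\eta+o(1))\varepsilon'$ and $|\int\rho\,d\mu_{ij}-\omega_{ij}|\le C(\eta+o(1))$.*

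*Proof.* Let $f_\pm$ be the densities of $N(\pm\Delta/2,1)$, and let $f_p=pf_++(1-p)f_-$. By Cauchy–Schwarz,
$$I(p):=\int\frac{(f_+-f_-)^2}{f_p}\ge\|f_+-f_-\|_1^2\ge c\min(1,\Delta^2).$$
Writing $f_\pm$ in terms of $f_p$ and $f_+-f_-$ gives $\int f_+f_-/f_p=1-p(1-p)I(p)$. Hence, with $p=\sigma(a)$,
$$\bar r^\circ-p=\begin{cases}p(1-p)^2I(p),&a>\tau,\\-p^2(1-p)I(p),&a<\tau.\end{cases}$$
In part 1 the integrand of $D_{ij}$ is therefore nonnegative. Restrict it to the core and to $|a|\le1$, and use $\int_{-1}^1|a-\tau|\,da\ge\max(1,2|\tau|)$. This gives the bound on $D_{ij}$.

Next let $\ell_\pm=\pm\Delta^2/2+\Delta\xi$. Integrating on each side of $\tau$ gives, now with $p=\sigma(\tau)$,
$$\rho=\mathbb E_\xi[\sigma(-\tau-\ell_+)+\sigma(\tau+\ell_-)]=1-p(1-p)I(p).$$
Thus $0\le\rho\le1$, and $\rho\le1-c_\Lambda$ on the core. This completes part 1.

For part 2, the first expression for $\rho$ gives $1-\rho\le C(|\Delta|+\Delta^2)$. Also $|u'_{ij}\cdot x|\le C\varepsilon'(|a|+G_\circ)$, and
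$$\int(1+|a|)\,|\sigma(a+\ell_\pm)-\sigma(a)|\,da\le C(|\ell_\pm|+\ell_\pm^2).$$
Integrate these bounds, using $\operatorname{sd}(\Delta)\le\eta+o(1)$. ∎

**Lemma A.6.** *We always have $\mathbb Eh(\bar r)\ge c\,\mathbb Eh(g)$. There are also $J_0(k,\gamma)\ge1$ and a constant $\Lambda$ with the following property. Suppose $R\vartheta_{ij}\ge\Lambda$, and either $J_{ij}\ge J_0$, or $k=2$ and $J_{12}\ge1/L$. Then $\mathbb Eh(\bar r)\ge(1+c)\mathbb Eh(g)$.*

*Proof.* On the core with $|a|\le1$ we have $\bar r^\circ\in[c,1-c]$. Lemma A.4(1) gives the first claim.

Let $\Gamma(\Delta)=\int h(\mathbb E_\xi\sigma(a+\Delta\xi))\,da$, which is continuous in $\Delta$. Strict concavity of $h$ and translation invariance give $\Gamma(\Delta)>\Gamma(0)=\pi^2/3$ for $\Delta\ne0$. On $|a|\le|\Delta|$ the integrand is bounded below by an absolute constant, so $\Gamma(\Delta)\ge c|\Delta|$.

If $|\tau|>T$, the sign in $\ell$ is constant on $[-T,T]$. As $T\to\infty$, the integral $\int_{-T}^Th(\bar r^\circ)\,da$ therefore tends to $\Gamma(\Delta)$, uniformly over bounded $\Delta$ and $|\tau|>T$.

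If $J_{ij}\ge J_0$, choose $T$ and then $\Lambda$ large. By (7), the core alone contributes at least $c(k,\gamma)J_0$ in Lemma A.4(1). Choose $J_0$ so that this exceeds $\frac{2\pi^2}3\sum\omega_{ij}$.

If $k=2$, then $\Gamma\ge\pi^2/3$ everywhere and $\Gamma\ge\pi^2/3+c$ on the core. The set where $|\Delta|>T'$ or $|\tau|\le T$ has arbitrarily small measure when $T'$, $T$ and $\Lambda$ are chosen large in that order. Discard this set and apply Lemma A.4(1). ∎

## B Population EM

### B.1 Dynamics Near the Truth

**Lemma B.1.** *If $\min_{i<j}\|\beta_{ij}^*\|\ge1/L$, then $\mathcal L(\theta)\to0$ implies $\zeta(\theta)\to0$ up to relabeling, uniformly over such models.*

*Proof.* Work in dimension $4k$, and take a sequence of models and parameters with loss tending to zero. Pass to a subsequence along which:

- the true parameters converge;
- $g$ converges weak-$*$ in $L^\infty$ to some $q$;
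- each $\beta_j$ converges, or diverges with a limiting direction.

A diverging expert has $|\beta_j\cdot x|\to\infty$ almost everywhere. Testing against compactly supported functions and using Pinsker's inequality gives
$$\sum_{j\text{ convergent}}q_j(x)N(\beta_j\cdot x,1)=N(\beta_z^*\cdot x,1)\quad\text{for almost every }x.$$
Gaussian location mixtures are identifiable, and distinct linear forms differ almost everywhere. So each of the $k$ true experts is one of the limits, and $q=e_z$ after relabeling. Lemma A.3 then gives $\varepsilon\to0$. ∎

Any fixed model satisfies the hypothesis of Lemma B.1 for some $L$.

**Lemma B.2.** *For every $U'$, we have $V_{U'}(g_{W^+})=V_{U'}(r)$. Also $\mathbb Eh(g_{W^+})\ge\mathbb Eh(\bar r)$. If $\zeta$ is small, then*
$$1/R^++\|\bar W^+-\bar W\|\le C/R,\qquad\max_j\|\beta_j^+-\beta_j^*\|\le C\varepsilon.\tag{8}$$

*Proof.* The first identity follows from (2). Since $\log g_{W^+}$ equals $(W^+)^\top x$ up to a common scalar, (2) also gives
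$$\mathbb Eh(g_{W^+})=-\mathbb E\langle\bar r,\log g_{W^+}\rangle\ge\mathbb Eh(\bar r).$$
Taking $U'=\bar W$ in (6), we get $V_{\bar W}(g_{W^+})\le C/R^2$. Lemma A.3 gives the first bound in (8).

For the experts,
$$\mathbb E[r_jxx^\top](\beta_j^+-\beta_j^*)=\mathbb E[(r_j-\mathbf 1\{z=j\})\,x\,(y-\beta_j^*\cdot x)].$$
Test against unit vectors and use (6), noting that $|r_j-\mathbf 1\{z=j\}|\le1-r_z$. The right side is $O(\varepsilon)$, and the matrix is within $C\varepsilon$ of $\mathbb E[\mathbf 1\{z=j\}xx^\top]$. The latter is at least $cI$, by $\mathbb P(z=j)\ge c$ and anti-concentration. ∎

**Proposition B.3.** *There are constants $\eta_1,c_1$ with the following property. Let $\mathcal S$ be a nonempty set of pairs, with $J_{ij}\ge1/L$ on $\mathcal S$ and $J_{ij}\le\eta_1$ elsewhere. Put $\varepsilon_{\mathcal S}=1/R+\sum_{ij\in\mathcal S}\vartheta_{ij}$. If $\zeta(\theta_0)$ is small, then:*

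1. $\sup_t\zeta(\theta_t)\le C\zeta(\theta_0)$ *and* $\sum_t1/R_t\le C\varepsilon_{\mathcal S}(\theta_0)$.
2. *If $k=2$, or if $J_{ij}\ge J_0$ on $\mathcal S$, then for $t\ge t_0=\lceil C\log R_0\rceil$,*
$$R_t\,\varepsilon_{\mathcal S}(\theta_t)\le C,\qquad\varepsilon_{\mathcal S}(\theta_t)\le Ce^{-c_1(t-t_0)}.$$

*Proof.* **Part 1.** Define
$$\Phi(W)=\min\{V_{U'}(g_W):U'\in\mathcal V_{\mathcal S},\ \|U'\|=1,\ \|U'-U\|\le\gamma/2\}.$$
Every admissible $U'$ is $\gamma/2$-regular and has $u'_{ij}=s_{ij}u_{ij}$ with $s_{ij}\ge\frac12$ on $\mathcal S$.

The normalized projection of $\bar W$ onto $\mathcal V_{\mathcal S}$ is admissible. So $\Phi\le C\varepsilon_{\mathcal S}^2$, by Lemma A.1 and (6). For a minimizer $U'$, Lemmas A.1 and A.3 give $\varepsilon_{\mathcal S}\le C\varepsilon'\le C\sqrt\Phi$. Hence $\sqrt\Phi\asymp\varepsilon'\asymp\varepsilon_{\mathcal S}$.

Apply Lemmas B.2, A.4(3) and A.5 with this minimizer:
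$$\Phi(W^+)\le V_{U'}(r)\le\Phi(W)-\frac{c\,\varepsilon_{\mathcal S}-C(\eta_1+o(1))\varepsilon'}R.$$
For small $\eta_1$ and $\zeta$, this gives
$$\sqrt{\Phi(W^+)}\le\sqrt{\Phi(W)}-c/R.\tag{9}$$
If $\zeta$ is small through time $t$, summing (9) gives $\sum_{s\le t}1/R_s\le C\varepsilon_{\mathcal S}(\theta_0)$. By (8), $\zeta(\theta_{t+1})\le C\zeta(\theta_0)$, with $C$ independent of $t$. Induction proves part 1.

**Part 2.** Let
$$\kappa_t=\frac{\mathbb Eh(g_{W_t})}{\sqrt{\Phi(W_t)}}\asymp\frac1{R_t\,\varepsilon_{\mathcal S}(\theta_t)}.$$
Since $\Phi$ decreases, Lemmas B.2 and A.6 give $\kappa_{t+1}\ge c\kappa_t$.

If $\kappa_t$ is below a suitable constant $\kappa_*$, some pair in $\mathcal S$ has $R_t\vartheta_{ij}\ge\Lambda$. The same lemmas then give $\kappa_{t+1}\ge(1+c)\kappa_t$.

As $\kappa_0\ge c/R_0$, the sequence reaches $\kappa_*$ within $t_0$ steps and afterwards stays above $c\kappa_*$. This is the first bound. Substituting it into (9) gives the second. ∎

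### B.2 Proof of Theorem 4.1

Let $P^\perp$ project onto $\operatorname{span}(U,B^*)^\perp$. Let $\mathcal O$ be the set of $\theta$ for which the $2k-1$ vectors
$$P^\perp w_1,\dots,P^\perp w_{k-1},\ P^\perp\beta_1,\dots,P^\perp\beta_k$$
are linearly independent. They lie in a space of dimension at least $2k+1$. So $\mathcal O$ is open, connected and of full measure. It is also invariant under relabeling.

**Step 1: almost every trajectory stays in $\mathcal O$.** The EM map $F$ is smooth, by differentiation under the expectation and the implicit function theorem. We show that $\det DF\ne0$ almost everywhere. Preimages of null sets are then null, as in [LSJR16], so $\bigcup_tF^{-t}(\mathcal O^c)$ is null.

By (2), $F$ differs by a diffeomorphism from $\widetilde F(\theta)=(\mathbb E[xr^\top],B^+)$. We claim that $\widetilde F$ is real analytic on $\mathcal O$.

Let the columns of $\Theta$ be a basis of $\operatorname{span}(U,B^*)$ followed by $w_1,\dots,w_{k-1},\beta_1,\dots,\beta_k$. On $\mathcal O$, the matrix $\Sigma=\Theta^\top\Theta$ is positive definite. Both $r$ and $y$ are fixed functions of $(\Theta^\top x,\xi)$. The first two conditional moments of $x$ given $\Theta^\top x$ are polynomials in $\Theta^\top x$, with coefficients rational in $\Theta$. The integral of a fixed function of polynomial growth against $N(0,\Sigma)$ is analytic in $\Sigma\succ0$. This proves the claim.

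It remains to find one point where $DF$ is invertible, since by continuity there is then such a point in $\mathcal O$. Fix $W=RU$ with $R$ large. By (8) and Brouwer's theorem, there is $B$ with $B^+=B$ and $\max_j\|\beta_j-\beta_j^*\|\le C/R$. In particular, its columns are not all equal.

Let $S_j(\theta)=\nabla_\theta\log p_\theta(y,j|x)$, and let $Q$ be the expected negative complete-data log-likelihood. Differentiating $\mathbb E\sum_jr_j(\theta)S_j(\theta^+)=0$ gives
$$\nabla^2Q(\theta^+)\,DF=\mathbb E\operatorname{Cov}_{j\sim r}\big(S_j(\theta^+),S_j(\theta)\big).$$
As $B^+=B$, the difference $S_j(\theta^+)-S_j(\theta)$ does not depend on $j$. So the right side is symmetric, and its quadratic form at $(\dot W,\dot B)$ is
$$\mathbb E\operatorname{Var}_{j\sim r}\big(\dot w_j\cdot x+(\dot\beta_j\cdot x)(y-\beta_j\cdot x)\big).$$
If this vanishes, the polynomial inside does not depend on $j$. Comparing coefficients gives $\dot W=0$, a common value $\dot\beta_j=\dot\beta$, and $(\dot\beta\cdot x)(\beta_{ij}\cdot x)\equiv0$. Thus $\dot\beta=0$, and $DF$ is invertible.

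**Step 2: an error that decays slowly.** Take a trajectory in $\mathcal O$ with $\zeta(\theta_0)\le\zeta_0$. Let $\mathcal S$ be the pairs not containing $1$, and require $\eta_0\le\eta_1$. Proposition B.3 and (8) give a limit $\bar W_\infty$ with
$$1/R_t+\|\bar W_t-\bar W_\infty\|\le Ce^{-c_1(t-t_0)}\qquad(t\ge t_0).\tag{10}$$
The constant $c_1$ does not depend on $\eta_0$.

Fix $v\perp\operatorname{span}(U,B^*)$, and put $\varphi=\bar W^\top v$ and $\psi=B^\top v$. The response $y$ does not change when $x$ moves along $v$. Therefore
$$\partial_vr_j=\sum_{l\ne j}r_jr_l\big[R(\varphi_j-\varphi_l)+(y-\beta_j\cdot x)\psi_j-(y-\beta_l\cdot x)\psi_l\big].$$
By (6), $\mathbb E[G^pr_jr_l]\le C_p/R$ for $j\ne l$. Apply Stein's identity $\mathbb E[(v\cdot x)f]=\mathbb E\,\partial_vf$ to both sides of (2). We obtain
$$\mathsf L^+\varphi^+=\mathsf L^r\varphi+O(\|\psi\|/R),\tag{11}$$
where $\mathsf L^+$ and $\mathsf L^r$ are the graph Laplacians on $[k]$ with weights $R^+\mathbb E[g_i^+g_j^+]$ and $R\,\mathbb E[r_ir_j]$.

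Applied to the normal equation for $\beta_j^+$, the same identity gives $\mathbb E[r_j]\psi_j^+=\mathbb E[(y-\beta_j^+\cdot x)\partial_vr_j]$. Hence
$$\|\psi^+\|\le C_2(\|\varphi\|+\|\psi\|/R).\tag{12}$$

Let $\mathsf L$ be the Laplacian with weights $\omega_{ij}^*$. We measure sum-zero vectors such as $\varphi$ in the equivalent norm $(\varphi^\top\mathsf L\varphi)^{1/2}$, adjusting $C_2$ accordingly. For $t\ge t_0$ we have $R_t\vartheta_{ij}\le C$ on $\mathcal S$. Lemmas A.4(2) and A.5 then give
$$\mathsf L^+=\mathsf L+o(1),\qquad\mathsf L^r=\mathsf L-\mathsf N_t+O(\eta_0)+o(1).$$
Here $\mathsf N_t$ is a Laplacian supported on $\mathcal S$, with weights in $[c,\omega_{ij}^*]$.

Let $e$ be a unit sum-zero vector that is constant on $\{2,\dots,k\}$. It spans the kernel of every $\mathsf N_t$ among sum-zero vectors. The operator $I-\mathsf L^{-1}\mathsf N_t$ is self-adjoint, fixes $e$, and has norm at most $1-c_2$ on $e^\perp$.

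Write $\varphi=se+\varphi^\perp$, and consider the cone
$$\|\varphi^\perp\|\le|s|,\qquad\|\psi\|\le6C_2|s|.$$
Inside this cone, (11) and (12) give
$$|s^+|\ge(1-\eta')|s|,\qquad\|(\varphi^+)^\perp\|\le(1-c_2+\eta')|s|,\qquad\|\psi^+\|\le3C_2|s|,$$
where $\eta'=C\eta_0+o(1)$. Choose $\eta_0$ and $\zeta_0$ so that
$$\eta'\le\min\{\tfrac12,\ c_2/2,\ 1-e^{-c_1/2}\}.$$
Then the cone is invariant, and $|s^+|\ge e^{-c_1/2}|s|$ inside it.

Since $\theta_{t_0}\in\mathcal O$, we can choose $v$ with $\varphi_{t_0}=e$ and $\psi_{t_0}=0$. For this $v$,
$$\|\bar W_t^\top v\|\ge e^{-c_1(t-t_0)/2}\qquad(t\ge t_0).$$
Together with (10), this forces $\bar W_\infty^\top v\ne0$. Thus $\bar W_\infty\ne U$, and Lemma A.3 gives a positive misrouting probability. This proves part 2.

**Step 3: arbitrary initializations.** Suppose a trajectory stays in $\mathcal O$ and $\inf_t\mathcal L(\theta_t)=0$. By monotonicity and Lemma B.1, the minimum of $\zeta(\theta_t)$ over relabelings tends to zero.

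EM commutes with relabeling, so we may relabel and restart at a time when $\zeta\le\zeta_0$. By Proposition B.3, $\zeta$ then remains small. Distinct relabelings of $U$ are at distance at least $\gamma$, so $\zeta(\theta_t)\to0$ in this labeling. This contradicts Step 2, and proves part 1. ∎

### B.3 Proof of Proposition 4.2

We can write $[k]=I\cup I'$, where $|I|,|I'|\ge2$, $I\cap I'=\{l\}$, and every edge of $\mathcal S$ lies within $I$ or within $I'$. For $j\in I'$, replace $u_j$ by $u_l+su_{jl}$, with $s\ne1$ close to $1$. Centering and normalizing gives $U'\in\mathcal V_{\mathcal S}$, distinct from $U$ but arbitrarily close to it.

Start with $B_0$ near $B^*$, and with $1/R_0+\|\bar W_0-U'\|$ less than a sufficiently small multiple of $\|U'-U\|$. Proposition B.3(1) and (8) give
$$\|\bar W_t-U'\|\le\tfrac12\|U'-U\|\quad\text{for all }t.$$
So the iterates stay away from every relabeling of $U$. Lemma B.1 completes the proof. ∎

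### B.4 Proof of Theorem 4.3

**Part 1.** By Lemma B.1, we may assume that $\zeta(\theta_0)$ is small. Apply Proposition B.3 with $\mathcal S$ containing all pairs, so that $\varepsilon_{\mathcal S}\asymp\varepsilon$. Together with (8), this bounds $\zeta(\theta_t)$. Convexity of the KL divergence and (6) give
$$\mathcal L\le\tfrac12\mathbb E\sum_jg_j\big((\beta_j-\beta_z^*)\cdot x\big)^2\le C\zeta.$$

**Part 2.** By Lemma B.1, $\zeta(\theta_t)$ is eventually small up to relabeling. We have $\nabla_W\mathcal L=\mathbb E[x(g-r)^\top]$, so (6) gives
$$\|\nabla_W\mathcal L\|\le C/R,\qquad|\langle\nabla_W\mathcal L,W\rangle|=R\,|V_{\bar W}(r)-V_{\bar W}(g)|\le C/R.$$
With constants now depending on the step-size bound, $R_{t+1}^2\le R_t^2+C/R_t$. Hence $R_t^3=O(t)$.

On the other hand, consider inputs with $x^\circ$ in a core and $|a|\le1$. They have probability at least $c/R$. For these inputs all means are bounded. The fitted mixture also has two components of weight at least $c$ whose means differ by at least $c$. By compactness and identifiability, its KL divergence from the true conditional law is at least $c$. Thus $\mathcal L\ge c/R$, and the claim follows. ∎

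## C Proof of Theorem 5.1

### C.1 Uniform Deviations

The upper bound is vacuous unless $\nu\le c\zeta_0$, so we assume that $\nu$ is small. Write $V_n(q)=P_n\langle q,m\rangle$.

We use the relative deviation inequality of [Hau92]; see also [GKKW02, Theorem 11.6]. Suppose a class of $[0,1]$-valued functions has covering numbers at most $(C/s)^{Cd}$ at each radius $s\in(0,1)$, in $L^1$ of every probability measure. Then for fixed $\kappa\in(0,\frac12]$, with probability at least $1-n^{-2}$,
$$|P_nf-\mathbb Ef|\le\kappa\,\mathbb Ef+C_\kappa\,d\log n/n\quad\text{for all }f\text{ in the class}.\tag{13}$$

The covering condition holds when the subgraphs are defined by a bounded number of quadratic inequalities in $O(d)$ parameters, since the pseudo-dimension is then $O(d)$ [AB99]. It is preserved by Lipschitz combinations of boundedly many classes.

To apply it to $r_j$, let $s_l$ be the logistic function of the posterior log-odds of $l$ against $j$, multiplied by the indicator that $l$ is selected. Each $s_l$ is of the type just described, and
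$$r_j=\frac{\mathbf 1\{j\text{ selected}\}}{1+\sum_{l\ne j}s_l/(1-s_l)}$$
is $1$-Lipschitz in each $s_l$. The same argument applies to $g_j$.

Thus (13) holds, uniformly in all parameters including $s>0$ and $\mathcal E$, for the functions
$$g_j\min(m_j/s,1),\quad r_j\min(m_j/s,1),\quad(1-r_z)\min(G^2/s,1),\quad\mathbf 1\{z=j\}\min((v\cdot x)^2,1).$$
It also holds for the indicator that $i,j$ are the two leading indices of $W^\top x$.

Next we control large values of $G$. An $N\times(d+1)$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt{d+1}+s$, except with probability $e^{-s^2/2}$. A union bound over subsets shows that, with probability at least $1-n^{-2}$, every set of $N$ samples satisfies
$$\sum G^2\le C(d+N\log n)\quad\text{for every }\mathcal E.$$
Apply this to the samples with $G^2>C_3\log n$, where $C_3$ is large, and absorb the last term. We obtain
$$P_n[G^2\mathbf 1\{G^2>C_3\log n\}]\le Cd/n.$$

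For $q\in\{g,r\}$, (5) gives $q_jm_j\le C\varepsilon G^2$. It also gives $q_jm_j\le\varepsilon/n$ when $G^2\le C_3\log n$ and $m_j>C_4\varepsilon\log n$, for large $C_4$. Truncate at these levels and apply (13) and (6). Uniformly over small $\zeta$, we get
$$V_n(r)\le(1+\kappa)V(r)+C_\kappa\varepsilon\nu,\qquad V_n(g)\ge(1-\kappa)V(g)-C_\kappa\varepsilon\nu,\tag{14}$$
$$P_n[G^2(1-r_z)]\le C(\varepsilon+\nu).\tag{15}$$

Inequality (13) has three further consequences.

- **(a)** Every $W\in\mathcal W$ satisfies $\mathbb E\langle g_W,m\wedge1\rangle\le2V_n(g_W)+C\nu$.
- **(b)** For small $\delta$, each pair $i,j$ is the leading pair on at least $d$ samples, since that event has probability at least $c$.
- **(c)** We have $P_n[\mathbf 1\{z=j\}xx^\top]\succeq cI$. Conditioning on the inputs then gives $\max_j\|\hat\beta_j-\beta_j^*\|\le C\sqrt\nu$, except with probability $n^{-2}$.

All these statements hold together with probability at least $1-1/n$. We also use that the inputs are almost surely in general position.

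### C.2 The Upper Bound

Let $Z=R^2V(e_{\hat z})\asymp R^2\delta^2$. We prove by induction that $Z\le\Lambda$, for a constant $\Lambda$ chosen below, and that $\zeta$ stays small. For any fixed $\kappa$, the restriction $R\le c/\nu$ ensures $C_\kappa\nu\le\kappa\varepsilon$ if $c$ is small enough.

**The router update.** By (b), for each pair there are $d$ linearly independent inputs on which $r_i,r_j>0$. The empirical router objective is therefore coercive and strictly convex. Its minimizer satisfies the empirical form of (2), so $V_n(g_{\widehat W})=V_n(r)$.

By (14), (a) and Lemma A.3, $\hat\varepsilon=\varepsilon(\widehat W)$ is small. Applying both parts of (14) gives
$$(1-\kappa)V(g_{\widehat W})\le(1+\kappa)V(r)+\kappa\varepsilon(\varepsilon+\hat\varepsilon).$$
Since $V(g_{\widehat W})\ge c\hat\varepsilon^2$ and $V(r)\le C\varepsilon^2$, we get $\hat\varepsilon\le C\varepsilon$. Lemmas A.4(3), A.5 and A.1, with $U'=U$, now yield
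$$V(g_{\widehat W})\le V(r)+C\kappa\varepsilon^2\le V(g_W)-c\varepsilon/R+C\kappa\varepsilon^2.\tag{16}$$

By Lemma A.4(4) and (6),
$$V(g_W)-V(e_{\hat z})=V_{\bar W}(g_W)+o(1)\delta/R,\qquad0\le V_{\bar W}(g_W)\le C/R^2.$$
Use this for both $W$ and $\widehat W$ in (16). Rescaling $\widehat W$ does not change its hard rule, so
$$Z^+\le(1+\alpha)^2\Big[Z-c_5\sqrt Z+C_5+(C\kappa+o(1))(1+Z)\Big],$$
where $c_5,C_5$ do not depend on $\Lambda$ or $\kappa$.

We choose the constants in the following order.

1. Since $\delta_0\le1/R_0$, we have $Z_0\le C$. Take $\Lambda$ above this bound and so large that $Z-c_5\sqrt Z+C_5+1\le\Lambda-1$ on $[0,\Lambda]$.
2. Take $\kappa$ and $\zeta_0$ so small that $(C\kappa+o(1))(1+\Lambda)\le1$.
3. Take $\alpha_0$ with $(1+\alpha_0)^2(\Lambda-1)\le\Lambda$.

Then $Z^+\le\Lambda$, and hence $\varepsilon^+\le C/R^+$.

**The expert update.** The normal equations give
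$$P_n[r_jxx^\top](\beta_j^+-\hat\beta_j)=P_n[(r_j-\mathbf 1\{z=j\})\,x\,(y-\hat\beta_j\cdot x)].$$
By (15) and (c), the matrix is at least $cI$ and the right side has norm at most $C\varepsilon$. Thus $\|\beta_j^+-\hat\beta_j\|\le C/R^+$.

It follows that $\zeta^+\le C/R_0+C\sqrt\nu\le C\sqrt{\zeta_0}$, which is small. This closes the induction. Lemma A.3 converts $\delta_t\le C/R_t$ into the stated misrouting bound.

### C.3 The Lower Bound

Fix the $2\gamma$-regular model in the statement. For a unit vector $v\perp\operatorname{span}(U,B^*)$, let $U_v$ be the normalization of $U+sv(e_1-e_2)^\top$. For small $s$, all the models $(U_v,B^*)$ satisfy the hypothesis of the theorem.

Choose at least $2^{d/2}$ such vectors at mutual distance at least $\frac12$. By Lemma A.3, the corresponding routing rules disagree pairwise with probability at least $cs$. By (6) with $R\to\infty$, the one-sample KL divergence between any two of the models is at most
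$$C\,\mathbb E[G^2\mathbf 1\{z_v\ne z_{v'}\}]\le Cs.$$
Take $s=c\min\{1,d/n\}$ with $c$ small. Fano's inequality completes the proof. ∎
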